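# Constraint Acquisition with Few Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

QUACQ and MULTIACQ learn a constraint network by asking the user to classify partial assignments. Their guarantees grow with the bias, which has order $n^k$ for $n$ variables and arity $k$, even if the user's problem has a single solution. We consider any fixed finite language, over a finite domain, that has an idempotent weak near-unanimity polymorphism. We show that every network with $t$ solutions can be acquired with $O((t+1)\,n\log^2 n)$ queries and polynomial time between queries. We also show that every such network is equivalent to $O((t+1)\,n)$ of its constraints, whatever their arity. Horn networks match these bounds up to the logarithmic factors. Finally, for a language with constants and without such a polymorphism, no fixed power of $n$ suffices for all the finite languages it defines.

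## 1 Introduction

Constraint acquisition builds a constraint model from a user's answers, and its main cost is the number of questions. QUACQ [Bessiere *et al.*, 2013; 2023] uses partial queries to extract one constraint from each negative example. MULTIACQ [Arcangioli *et al.*, 2016] and MQUACQ [Tsouros and Stergiou, 2020] extract many, and FASTCA [Belmecheri *et al.*, 2026] tests the candidates one by one to save time. The guarantees of all these systems contain the size of the bias. Bessiere *et al.* [2020] placed the worst-case cost of a language between its *non-redundancy* and $O(\log n)$ times its *chain length*; see also [Brakensiek *et al.*, 2026]. For Horn clauses with $k$ literals, the bias and both parameters have order $n^k$. Bessiere *et al.* [2014] avoid learning the whole model by stopping at the first solution.

None of these bounds improves when the user's problem is tightly constrained. Yet that case is common. Arcangioli *et al.* [2016] found that MULTIACQ asks more queries than QUACQ on two of their benchmarks, and pointed to the very small number of solutions as a possible cause of its wasted queries. A list of $t$ solutions has only $tn$ entries. It is natural to ask whether about that many queries suffice to find the list *and to prove it complete*, without making the user wait.

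In this paper, we answer yes for every finite language with an idempotent weak near-unanimity polymorphism. Unless P = NP, these are exactly the languages that are tractable when variables can also be assigned values. They include Horn clauses, max-closed constraints, binary clauses and linear equations over a finite field. Our algorithm converges after $O((t+1)\,n\log^2 n)$ queries and does not need to know $t$ (Theorem 2). The arity affects only the hidden constant. The same method shows that $O((t+1)\,n)$ constraints of the target imply all the others (Theorem 3). This is a counterpart of the quantitative Doignon–Bell–Scarf theorem of integer programming [Aliev *et al.*, 2017], where the dependence on $n$ is exponential. Theorems 4 and 5 give lower bounds.

The main difficulty is uniqueness. Once a solution is known, refuting every other value of every variable separately would cost another factor $n$. Nor can we add the constraint "differ from this solution", which generally destroys the polymorphism. We instead define one measure of progress and prove that there are always *two* assignments whose rejection would improve it, until only one candidate is left (Theorem 1).

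The proof relies on the strong subuniverses of Zhuk [2024]. Our measure refines the signatures of Bulatov and Dalmau [2006]. Ordering sets of values by weight comes from the study of bounded width [Barto and Kozik, 2016]. Retraction by polynomials comes from [Hobby and McKenzie, 1988] and was used for constraint solving by Maróti [2010].

## 2 Background

The learner and the user share variables $X=\{x_1,\dots,x_n\}$ with a common domain $D$ of $d$ values. The *bias* $B$ is a set of constraints built from a finite *language* $\Gamma$ of relations of arity at most $k$. The user has a *target network* $C_T\subseteq B$. We write $sol(C)$ for the set of solutions of a network $C$. Hidden constants depend only on $D$ and $\Gamma$.

A *query* is an assignment $e_Y$ on some $Y\subseteq X$. It is *negative* if it violates a constraint of $C_T$ whose scope is inside $Y$, and *positive* otherwise. A *minimal scope* of a negative example $e$ is a minimal $Y$ such that $e_Y$ is negative. It has at most $k$ variables. The learner has *converged* on $C_L\subseteq B$ if $C_L$ agrees with all answers and every network in $B$ that agrees with them has the same solutions.

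An *idempotent weak near-unanimity operation* (WNU) is an operation $w$ on $D$, of arity at least 2, such that
$$w(a,\dots,a)=a,\qquad w(b,a,\dots,a)=w(a,b,\dots,a)=\dots=w(a,\dots,a,b).$$
A relation is *closed* if applying $w$ coordinatewise to its tuples gives one of its tuples. If all relations of $\Gamma$ are closed, $w$ is a *polymorphism* of $\Gamma$. The *constants* $x=a$ are closed, and so are conjunctions of closed constraints. Satisfiability is polynomial for every finite language of closed relations [Bulatov, 2017; Zhuk, 2020].

We now introduce our measure of progress. A *literal* is a pair $u=(x,U)$ with $U\subseteq D$. For $S\subseteq D^X$, let $S[u]=\{e\in S\mid e_x\in U\}$. We say that $u$ *implies* $v$ in $S$ if $S[u]\subseteq S[v]$, and that they are *equivalent* in $S$ if $S[u]=S[v]$. Let $X_S(u)$ be the set of variables that carry a literal equivalent to $u$ in $S$.

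**Definition 1** (Fork)**.** *Let $u=(x_i,U)$ and $a,b\in U$. The triple $(u,a,b)$ is a fork of $S$ if some $e,e'\in S$ give $x_i$ the values $a$ and $b$ and agree on every $x_j\in X_S(u)$ with $j<i$. The fork is plain if $U=D$.*

For a plain fork, $X_S(u)=X$. We allow $a=b$, so the plain forks determine the projection of $S$ on each variable. If $R\subseteq S$, then $X_R(u)\supseteq X_S(u)$, so every fork of $R$ is a fork of $S$. There are $2^dn$ literals and at most $d^22^dn$ forks.

**Definition 2** (Neutral Set)**.** *A weighting of $S$ is a real function $\mu$ on literals that is constant on the equivalence classes of $S$. A set $R\subseteq S$ is neutral for $(S,\mu)$ if:*

* *(N1) $R$ and $S$ have the same forks;*
* *(N2) whenever $u$ implies $v$ in $R$, either $u$ and $v$ are equivalent in $S$, or $\mu(u)<\mu(v)$.*

*It is weakly neutral if it satisfies (N2) and has the same plain forks as $S$.*

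If $R$ satisfies (N2), then $R$ and $S$ have the same equivalences, and $S$ itself satisfies (N2).

## 3 Acquisition with Few Solutions

In this section, we fix a WNU $w$ and propose FEWACQ. It rests on the following result, which is proved in Section 4.

**Theorem 1.** *Let $S\subseteq D^X$ be nonempty and closed, and let $\mu$ be a weighting of $S$. At least $\min(2,|S|)$ elements of $S$ belong to every closed set that is neutral for $(S,\mu)$.*

### 3.1 Description of FEWACQ

Let $B^*$ be the set of all closed constraints of arity at most $k$. It has $O(n^k)$ elements. FEWACQ calls `explore`$(\varnothing)$ and then returns the constraints of $B$ that reject no positive example.

The function `explore` takes a set $\alpha$ of constants and finds all solutions of $C_T\cup\alpha$. It keeps a network $C$ implied by $C_T\cup\alpha$. Line 4 collects the candidates that would bring no progress. The examples of line 5 satisfy all of them, and exist by Theorem 1.

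```
Function 1: explore(α)
 1  C ← α; reset the weights
 2  while sol(C) ≠ ∅ do
 3  |  μ ← updateWeights(C)
 4  |  N ← {c ∈ B* | sol(C ∪ {c}) is neutral for (sol(C), μ)}
 5  |  ask a set E of min(2, |sol(C)|) solutions of C ∪ N
 6  |  if some e ∈ E is negative then C ← C ∪ {learn(e)}
 7  |  else
 8  |  |  if |E| = 2 then
 9  |  |  |  choose a variable x on which the two examples differ
10  |  |  |  foreach a ∈ D do explore(α ∪ {x = a})
11  |  |  return
```

### 3.2 Description of the functions `learn` and `updateWeights`

The function `learn` finds a minimal scope $Y$ of $e$ with $O(k\log n)$ queries, by the binary search used in QUACQ [Bessiere *et al.*, 2013]. It then asks all assignments on $Y$ and returns the constraint that allows the positive ones. This is the conjunction of the target constraints inside $Y$. It belongs to $B^*$ and rejects $e$.

The function `updateWeights` uses the cutting plane method of Vaidya [1996] as an online learner, as in [Maass and Turán, 1994]. This deterministic polynomial-time method proposes a point $z\in\mathbb{Q}^m$, receives a halfspace whose interior does not contain $z$, and proposes a new point. If all the halfspaces contain a common ball of radius $r$ inside $[0,1]^m$, it receives $O(m\log(m/r))$ of them.

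We take one coordinate per literal, so $m=2^dn$. Each call of `explore` starts its own run of the method. We fix an order on literals and represent each equivalence class of $sol(C)$ by its first literal. While there are distinct representatives $u,v$ such that $u$ implies $v$ in $sol(C)$ and $z_u\ge z_v$, `updateWeights` sends the halfspace $\{z'\mid z'_u\le z'_v\}$. It then gives each literal the coordinate of its representative as weight.

### 3.3 Analysis

**Lemma 1.** *In one call of `explore`, the loop is executed $O(n\log n)$ times.*

*Proof.* Draw an arc from $u$ to $v$ for each halfspace sent. Implications persist when $C$ grows. So the last arc of a cycle would join two literals that were already equivalent, and there is no cycle. Give the literals the values $1/(m+1),\dots,m/(m+1)$ in a topological order. The ball of radius $1/(2m+2)$ around this point lies in all the halfspaces. Hence $O(n\log n)$ halfspaces are sent.

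A constraint added at line 6 is not in $N$, so the new solution set is not neutral. It may have fewer forks or fewer classes, which happens $O(n)$ times. Otherwise it is nonempty, has the same representatives, and violates (N2). The next call of `updateWeights` then sends a halfspace. □

**Theorem 2.** *Let $\Gamma$ be a finite language with an idempotent WNU polymorphism, and let $C_T\subseteq B$ have $t$ solutions. FEWACQ converges after $O((t+1)\,n\log^2n)$ queries, with polynomial time between queries. For every $1\le j\le t$, it finds $j$ solutions within its first $O(jn\log^2n)$ queries.*

*Proof.* We have $sol(C_T\cup\alpha)\subseteq sol(C)$ throughout. A call that does not branch ends with $sol(C)$ empty or equal to one positive example. A call that branches partitions the assignments satisfying $\alpha$, using a new variable. Hence the algorithm terminates, and its positive complete examples are exactly $sol(C_T)$.

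The algorithm is deterministic. Any network in $B$ that agrees with the answers would produce the same run, and so has the same solutions. The returned network accepts the positive examples and contains $C_T$, so it agrees with the answers. This proves convergence.

Each branching increases the number of leaves of the recursion tree that contain a known solution. So while at most $j$ solutions are known, there have been at most $1+dj$ calls. By Lemma 1, each call asks $O(n\log^2n)$ queries itself. This gives both query bounds.

Implications can be read from binary projections, which are computed by satisfiability tests with constants. A fork is tested on two copies of the network that share some variables. Two solutions are found by assigning variables one at a time. All these tests use one fixed finite language of closed relations, so they are polynomial. □

**Theorem 3.** *Let $C$ be a network of constraints of any arities, all closed under the same idempotent WNU. If $C$ has $t$ solutions, then it is equivalent to a subnetwork of at most $d(d^2+2)2^d\max(t,1)\,n$ constraints.*

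*Proof.* Start from the single cell $D^X$. While a cell contains two solutions, split it on a variable where they differ. This gives at most $d\max(t,1)$ closed cells, each with at most one solution. For each cell we select at most $(d^2+2)2^dn$ constraints that reject all its non-solutions.

Let $S$ be the part of the cell that satisfies the constraints selected so far, and suppose it contains a non-solution. For $c\in C$, let $R_c=S\cap sol(\{c\})$. If some $R_c$ has fewer forks than $S$, select $c$.

Otherwise, draw an arc between two distinct classes of $S$ when the first implies the second in some $R_c$. If this graph were acyclic, a topological order would make every $R_c$ neutral. By Theorem 1, $S$ would contain $\min(2,|S|)$ solutions, which is impossible. So there is a cycle through $\ell\ge2$ classes. Select one constraint for each of its arcs. The number of classes drops by at least $\ell-1\ge\ell/2$.

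We select at most one constraint per lost fork and two per lost class. □

## 4 Neutral Sets

We now prove Theorem 1. We first exhibit assignments that lie in all closed neutral sets. When this gives only one assignment, we show that it is absorbing, and we use absorption to build a second one.

### 4.1 Strong subuniverses

All algebras are finite and idempotent. An algebra is *Taylor* if it has a WNU term operation. It then has a *cyclic* term operation, that is, one of arity at least 2 that is invariant under cyclic shifts of its arguments. The converse also holds [Barto and Kozik, 2012].

A subuniverse $U$ *absorbs* $V\supseteq U$ if some term operation returns an element of $U$ whenever its arguments are in $V$ and all but at most one are in $U$. Absorption is transitive. It is *binary* if the operation can be chosen binary. An absorbing $U$ is *central* if, for all $a\in V\setminus U$, the set $(\{a\}\times U)\cup(U\times\{a\})$ does not generate $(a,a)$.

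A Taylor algebra is *minimal* if no proper reduct is Taylor. We use three facts from [Barto *et al.*, 2021, Propositions 5.2 and 5.4, Theorem 5.7].

* Every Taylor algebra has a minimal Taylor reduct.
* Subalgebras, quotients and finite powers of a minimal Taylor algebra are minimal Taylor.
* In such an algebra, a term operation returns an element of a binary absorbing subuniverse as soon as one essential argument lies in it.

On an algebra with at least two elements, all arguments of a cyclic term $c$ are essential. So $c(a,b,\dots,b)$ witnesses every binary absorption. In Sections 4.1 and 4.2, all algebras are derived from one minimal Taylor algebra by the three constructions above.

Following Zhuk [2024, Section 2.2], a *step* $U<V$ in an algebra $Q$ is a pair of subuniverses $\varnothing\ne U\subsetneq V$ with one of five types.

* *Binary* or *central*: $U$ is binary absorbing, or central, in $V$.
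* *Type S*: $U$ contains a nonempty subuniverse that is both binary absorbing and central in $V$.
* *Linear* or *PC*: $U$ is the intersection of $V$ with a block of a congruence $\sigma$ of $Q$. Among the $\sigma$-saturated subuniverses of $Q^2$ that strictly contain $\sigma$, there must be a least one $\sigma^*$, and it must contain $V^2$. Moreover, $V/\sigma$ has no proper nonempty binary absorbing or central subuniverse.

In the last case, the step is linear if $\sigma^*$ is a congruence and some subuniverse of $Q^4$ induces, on each $\sigma^*$-block modulo $\sigma$, the relation $a_1-a_2=a_3-a_4$ of a vector space over one fixed prime field. Otherwise it is PC. Every block of $\sigma$ that meets $V$ gives a step of the same type.

For a linear step, $V/\sigma$ is abelian. Abelian Taylor algebras, and hence their finite products, have a term operation $a-b+c$ for some abelian group [Hobby and McKenzie, 1988].

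A set is *strong* in $Q$ if it is reached from $Q$ by a possibly empty *chain* of steps. We use the following results of [Zhuk, 2024, Section 2.3].

* **(Z1)** If $V$ is strong and $|V|>1$, there is a step $U<V$.
* **(Z2)** Under a surjective homomorphism, images of strong sets are strong. The image of a central step is a central step or an equality. The preimage of a step is a step of the same type, with the preimage congruence.
* **(Z3)** A nonempty intersection of strong sets is strong.
* **(Z4)** Let $U_i<V_i$, for $1\le i\le r$ and $r\ge2$, be steps with each $V_i$ strong. Suppose $\bigcap_iU_i$ is empty, but becomes nonempty when any one $U_i$ is replaced by $V_i$. Then all steps are binary, or all are linear, or $r=2$ and both are central, or $r=2$ and both are PC with the same congruence.

We view a subuniverse $E$ of $P\times Q$ that projects onto both factors as a bipartite graph. By (Z2), the neighborhood of a strong set is strong.

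**Lemma 2.** *Let $U<V$ be a step with $V$ strong. Let $Z_1,\dots,Z_r$ be strong sets, given with chains, whose intersection meets $V$ but not $U$. Then the step is central, linear or PC, and $U$ is disjoint from an intersection of lower ends of steps of the same type in the given chains. If the type is central or PC, one such step suffices. If it is PC, the two steps have the same congruence.*

*Proof.* Move the $Z_i$ up their chains as long as their intersection misses $U$. Discard those that reach the top. At least one remains, and (Z4) applies to the remaining steps together with $U<V$.

It remains to exclude the case where all steps are binary. Take $a$ in the intersection obtained by relaxing $U$, and $b$ in the one obtained by relaxing another step. Then $c(a,b,\dots,b)$ lies in all the lower ends, a contradiction. □

Zhuk [2024] has a statement close to the next lemma, phrased with rectangular closures. We prove the version we need.

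**Lemma 3.** *Let $E\le P\times Q$ project onto both factors, and let $\{a\}$ be strong in $P$. Let $U<V$ be a linear or PC step in $Q$, with $V$ strong. If $a$ has a neighbor in $V$ and is connected to a vertex of $U$, then $a$ has a neighbor in $U$.*

*Proof.* Suppose not, and let $b\in V$ be a neighbor of $a$. The set $\Lambda\subseteq P$ of vertices connected to $a$ is strong, since it arises from $\{a\}$ by taking neighborhoods repeatedly. Some edge joins $\Lambda$ to $U$. In a chain of $\{a\}$, let $Z<Z^+$ be the first step such that no edge joins $Z\cap\Lambda$ to $U$.

Apply Lemma 2 in $E$ to the preimages of this step, of $\Lambda$, and of $U$, whose chain we end with $U<V$. The edge $(a,b)$ lies in the preimages of $Z$, $\Lambda$ and $V$. So the step $U<V$ must be used, and $Z<Z^+$ has the same type. Let $\sigma$ and $\sigma'$ be their respective congruences.

If the type is PC, then $\sigma$ and $\sigma'$ have the same preimage in $E$. Edges with the same left end then have $\sigma$-related right ends. So all vertices of $Q$ connected to $a$ lie in one block, and $b\in U$, a contradiction.

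Suppose the type is linear, and put $P'=Z^+\cap\Lambda$. Call a walk *useful* if its first edge is in $(Z\cap\Lambda)\times V$ and its last edge is in $P'\times U$. A useful walk exists. We move it inside $P'\times V$ by descending a chain of $P'$ and then a chain of $V$. Assume there is a useful walk inside $P_1\times Q_1$ and the next step is $P_2<P_1$. Steps in $Q$ are treated symmetrically.

*The step is not linear.* The walks of $E$ with the same length and starting side form an algebra, which projects onto $P$ or $Q$ at each position. Being useful and lying inside $P_1\times Q_1$ is an intersection of strong sets of this algebra. Restrict the left positions to $P_2$, one at a time. If the intersection became empty, Lemma 2 would give two disjoint lower ends of central or PC steps. But both contain the walk that goes back and forth along $(a,b)$, since this walk satisfies every set in the chains except $U$.

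*The step is linear, with congruence $\tau$.* View $P_1/\tau$ as a group whose zero is $P_2$. Let $a_0,\dots,a_\ell$ be the left vertices of the walk. We have $a_0,a_\ell\in P_2$, and may assume $\ell\ge1$. The differences $\delta_i=a_i/\tau-a_{i-1}/\tau$ sum to zero.

Consider the sequences in $P_1$, indexed by $0,\dots,2\ell-1$, that go from $a_0$ to $a_\ell$ and whose consecutive terms have a common neighbor in $Q_1$. They form a subuniverse, so their images modulo $\tau$ form a coset $H$. By pausing along the walk, we see that $H$ contains
$$\textstyle\sum_i\delta_i\mathbf 1_{\ge t_i}\qquad\text{whenever }1\le t_1<\dots<t_\ell\le2\ell-1,$$
where $\mathbf 1_{\ge t}$ is the indicator of the positions from $t$ on.

Fix $i$. Set $t_j=j$ for $j<i$ and $t_j=\ell-1+j$ for $j>i$. Both $t_i=i$ and $t_i=\ell$ are then allowed, so $\delta_i(\mathbf 1_{\ge i}-\mathbf 1_{\ge\ell})$ is a difference of two elements of $H$. Subtracting all these differences from $\sum_i\delta_i\mathbf 1_{\ge i}$ shows that $0\in H$. Thus $a_0$ and $a_\ell$ are connected inside $P_2\times Q_1$, which gives a useful walk there.

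We now have a useful walk in $E'=E\cap(P'\times V)$. The image of $E'$ in $Z^+/\sigma'\times V/\sigma$ is closed under $a-b+c$, so its connected components are complete bipartite. Hence $E'$ has an edge from $Z\cap\Lambda$ to $U$, a contradiction. □

### 4.2 Good assignments

In this subsection, $S$ is a nonempty set of assignments that forms a minimal Taylor algebra. Its operations act coordinatewise, possibly differently on different variables. Its projections $D_x=\mathrm{pr}_xS$ are then quotient algebras. We fix a weighting $\mu$ for which $S$ satisfies (N2). A literal $(x,U)$ is *strong* if $U$ is strong in $D_x$. Note that $U\subsetneq V\subseteq D_x$ gives $\mu(x,U)<\mu(x,V)$.

**Definition 3** (Good Assignment)**.** *An assignment $s\in S$ is good if the following holds for every variable $y$. The set $\{s_y\}$ is strong in $D_y$. For every central step $W<W^+$ in $D_y$ with $W^+$ strong and $s_y\in W^+\setminus W$, there is a strong $V$ with $s_y\in V$, $V\cap W=\varnothing$ and $\mu(y,V)\ge\mu(y,W)$.*

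**Lemma 4.** *A good assignment $s$ belongs to every weakly neutral subuniverse $R$.*

*Proof. Pairs of variables.* For $x\neq y$, let $E_{xy}=\mathrm{pr}_{xy}R$. It projects onto $D_x$ and $D_y$. The two sides of a connected component of $E_{xy}$ are equivalent literals in $R$, hence in $S$. So $s_x$ is connected to $s_y$.

We claim that $s_y$ has a neighbor in every strong $U\subseteq D_x$ that contains $s_x$. Take a counterexample $(x,U,y)$ with $\mu(x,U)$ maximum. Then $U\ne D_x$. Let $U<U^+$ be the last step of a chain. By maximality, $s_y$ has a neighbor in $U^+$. By Lemmas 2 and 3, the step is central.

Let $W$ and $W^+$ be the neighborhoods of $U$ and $U^+$ in $D_y$. We have $s_y\in W^+\setminus W$, so $W<W^+$ is a central step by (Z2). The literal $(x,U)$ implies $(y,W)$ in $R$, and $s$ shows that they are not equivalent in $S$. Hence $\mu(y,W)>\mu(x,U)$. Take $V$ from Definition 3. All neighbors of $s_x$ are in $W$, so none is in $V$. Then $(y,V,x)$ is a heavier counterexample.

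The claim follows. With $U=\{s_x\}$, it gives $(s_x,s_y)\in E_{xy}$.

*All variables.* Let $R_i$ be the projection of $R$ on $x_1,\dots,x_i$. We show by induction that $s_{\le i}\in R_i$. The case $i=1$ is clear. For $i>1$, view $R_i$ as a graph between $R_{i-1}$ and $D_{x_i}$. By (Z2) and (Z3), $\{s_{<i}\}$ is strong in $R_{i-1}$. Let $b$ be a neighbor of $s_{<i}$. The values $b$ and $s_{x_i}$ form a plain fork of $S$, hence of $R$. So $s_{<i}$ is connected to $s_{x_i}$.

Suppose they are not adjacent. In a chain of $\{s_{x_i}\}$, let $U<V$ be the first step such that $s_{<i}$ has no neighbor in $U$. By Lemma 3, it is neither linear nor PC. Apply Lemma 2 in $R_i$ to this step and to the sets defined by $x_j=s_{x_j}$ for $j<i$. The step is central, and for some $j$ no tuple has both $x_j=s_{x_j}$ and $x_i\in U$. This contradicts the first part. □

**Lemma 5.** *Either $S$ has two good assignments, or it has a good assignment $s$ such that $\{s\}$ absorbs $S$.*

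*Proof.* We shrink a strong set $P$, starting from $S$. A literal $u$ *splits* $P$ if $\varnothing\ne P[u]\ne P$. While $|P|>1$, some strong literal splits $P$, by (Z1) and (Z2). *Select* a heaviest one, $(x,U)$, and let $U<U^+$ end a chain. The literal $(x,U^+)$ is heavier, so it holds on all of $P$. Choose a step $U'<U^+$ as follows.

* If $U<U^+$ is binary or central, keep it.
* If it has type S, take a binary step with $U'\subseteq U$. By Lemma 2, $U'$ meets $\mathrm{pr}_xP$.
* If it is linear or PC, take the step given by any block that meets $\mathrm{pr}_xP$. There are at least two choices.

Then *impose* $(x,U')$, that is, replace $P$ by $P[(x,U')]$. This set is nonempty, smaller and strong. The process ends with a strong singleton $\{s\}$, so every $\{s_y\}$ is strong.

We check that $s$ is good. Let $W<W^+$ be as in Definition 3. Stop the process when $P[(y,W)]$ first becomes empty. At each selection until then, $(y,W)$ split $P$. So every selected literal has weight at least $\mu(y,W)$.

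Apply Lemma 2 in $S$ to the preimage of $W<W^+$ and to the literals imposed so far. It gives a literal $(z,Z)$, the lower end of a central step in one of their chains, with $S[(z,Z)]\cap S[(y,W)]=\varnothing$. We only changed steps that are not central, so $Z$ contains the corresponding selected set. Hence $\mu(z,Z)\ge\mu(y,W)$. The set $V=\mathrm{pr}_yS[(z,Z)]$ is strong, contains $s_y$ and misses $W$. By (N2), $\mu(y,V)\ge\mu(z,Z)$. So $s$ is good.

If a linear or PC step occurs, two choices of block lead to two different good assignments. Otherwise each $P$ absorbs the previous one, and $\{s\}$ absorbs $S$. □

### 4.3 The second assignment

Let $S$ and $\mu$ be as in Section 4.2. It remains to treat the case where $|S|\ge2$ and a singleton absorbs $S$. We write this assignment as $0$, and its value on $y$ as $0_y$. We first reduce to binary absorption.

**Lemma 6.** *There are a set $M$ with $\{0\}\subsetneq M\subseteq S$, a weighting of $M$, and a minimal Taylor algebra on $M$ with coordinatewise operations, such that:*

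1. *$\{0\}$ is binary absorbing in $M$;*
2. *for every neutral subuniverse $R$ of $S$ containing $0$, the set $R\cap M$ is a neutral subuniverse of $M$.*

*Proof.* Call *polynomial* an operation composed from the operations of $S$ and the constant $0$. Polynomials act coordinatewise, fix $0$, and preserve every subuniverse containing $0$. Choose a unary polynomial $p$ with $p\circ p=p$ and $p(S)\ne\{0\}$, with image as small as possible. The identity is a candidate. Put $M=p(S)$.

Let $f$ be a unary polynomial that preserves $M$. Some power $g$ of $f$ satisfies $g\circ g=g$. By the choice of $p$, applied to $g\circ p$, the set $g(M)$ is $M$ or $\{0\}$. So either $f$ permutes $M$, or some power of $f$ is zero on $M$.

*Absorption.* Consider the polynomials $h$ that preserve $M$ and satisfy, for all $a\in M$ and all positions,
$$h(a,\dots,a)=a,\qquad h(0,\dots,0,a,0,\dots,0)=0.$$
The absorbing term followed by $p$ is one. Choose $h$ of least arity $r$. Then $r\ge2$. Suppose $r>2$, and let $f(a)=h(a,\dots,a,0)$.

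If $f$ permutes $M$, its inverse on $M$ is a power of $f$. Then $f^{-1}(h(a_1,\dots,a_{r-1},0))$ is such a polynomial of arity $r-1$.

If $f^j$ is zero on $M$, put $q_0(a,b)=a$ and
$$q_{i+1}(a,b)=h(q_i(a,b),\dots,q_i(a,b),b).$$
Then $q_j(a,a)=a$, $q_j(a,0)=f^j(a)=0$ and $q_j(0,b)=0$. Both cases contradict the choice of $r$. So $r=2$.

Let $c$ be a cyclic term of $S$, of arity $\ell$. Let $h^*(a_1,\dots,a_\ell)=h(a_1,h(a_2,\dots,h(a_{\ell-1},a_\ell)\dots))$. Define $c^*$ by applying $h^*$ to the $\ell$ cyclic shifts of the arguments, then $c$, then $p$. On $M$, the operation $c^*$ is idempotent and cyclic, and it returns $0$ whenever an argument is $0$.

Take a minimal Taylor reduct of $(M;c^*)$. A cyclic term $c'$ of this reduct is composed from $c^*$ and uses all its arguments. So $c'(a,b,\dots,b)=0$ if $a=0$ or $b=0$. This proves 1. Also, $R\cap M=p(R)$ is a subuniverse of $M$.

*Neutrality.* Let $p_y$ be the action of $p$ on $D_y$. For $u=(y,U)$, put $u^p=(y,p_y^{-1}(U))$. An assignment $e$ satisfies $u^p$ exactly when $p(e)$ satisfies $u$. So $u$ implies $v$ in $p(R)$ exactly when $u^p$ implies $v^p$ in $R$, and likewise for $S$. Hence $u\mapsto\mu(u^p)$ is a weighting of $M$ for which $p(R)$ satisfies (N2).

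The same fact gives $X_{p(R)}(u)\subseteq X_R(u^p)$. The reverse inclusion holds because $p(R)\subseteq R$, and $u$ and $u^p$ are equivalent in $p(R)$. Likewise, $X_M(u)=X_S(u^p)$.

Now let $(u,a,b)$ be a fork of $M$. Then $(u^p,a,b)$ is a fork of $S$, hence of $R$. Applying $p$ to its two witnesses in $R$ shows that $(u,a,b)$ is a fork of $p(R)$. This proves (N1). □

The next lemma is where the forks that are not plain are needed.

**Lemma 7.** *Let $M$ be a minimal Taylor algebra of assignments with coordinatewise operations and $|M|\ge2$, in which $\{0\}$ is binary absorbing. For every weighting $\mu$ of $M$, some element of $M\setminus\{0\}$ belongs to all neutral subuniverses.*

*Proof.* We may assume that a neutral subuniverse exists. Call $(x,U)$ *nonzero* if $U$ is a nonempty subuniverse of $\mathrm{pr}_xM$ that does not contain $0_x$. Such literals exist, since singletons are subuniverses. Let $u=(x,U)$ be a heaviest one. Put
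$$Y=X_M(u),\qquad T=\mathrm{pr}_YM[u].$$
Let $R$ be any neutral subuniverse and put $T_R=\mathrm{pr}_YR[u]$. It is nonempty, because $R$ and $M$ have the same projection on $x$.

*Inside $Y$.* For $y\in Y$, let $U_y=\mathrm{pr}_yM[u]$. The literal $u_y=(y,U_y)$ is equivalent to $u$ in $M$. For $v=(y,V)$, put $\hat v=(y,V\cap U_y)$. Then $M[\hat v]=M[u]\cap M[v]$, and likewise for $R$. So $v$ implies $v'$ in $T_R$ exactly when $\hat v$ implies $\hat v'$ in $R$, and likewise for $T$ and $M$. Hence $v\mapsto\mu(\hat v)$ is a weighting of $T$ for which $T_R$ satisfies (N2).

We have $X_R(u_y)=X_M(u_y)=Y$. So the plain forks of $T$ at $y$ correspond exactly to the forks $(u_y,a,b)$ of $M$, and those of $T_R$ to the forks $(u_y,a,b)$ of $R$. By (N1), $T_R$ is weakly neutral in $T$.

By Lemma 5, $T$ has a good assignment $g$, which does not depend on $R$. By Lemma 4, $g\in T_R$. By (Z2) and (Z3), $\{g\}$ is strong in $T_R$.

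*Outside $Y$.* Let $y\notin Y$ and $V=\mathrm{pr}_yR[u]$. Then $u$ implies $(y,V)$ in $R$, and the two are not equivalent in $M$. So $(y,V)$ is heavier than $u$. Since $V$ is a nonempty subuniverse, the choice of $u$ forces $0_y\in V$.

Thus, for each $y\notin Y$, some element of $R[u]$ has the value $0_y$ on $y$. Combining these elements with the binary absorbing term shows that
$$R_0=\{e\in R[u]\mid e_y=0_y\text{ for all }y\notin Y\}$$
is nonempty. The same term shows that $\mathrm{pr}_YR_0$ is binary absorbing in $T_R$. By Lemma 2, it contains $g$.

So the assignment equal to $g$ on $Y$ and to $0$ elsewhere belongs to $R$. It does not depend on $R$, and it differs from $0$ because $g_x\in U$. □

*Proof of Theorem 1.* We may assume that a closed neutral set exists, so $S$ satisfies (N2). Take a minimal Taylor reduct of $(S;w)$. Closed subsets of $S$ remain subuniverses. By Lemmas 4 and 5, the closed neutral sets have a common element. They have two, unless they have a common element $0$ such that $\{0\}$ absorbs $S$. In that case, if $|S|\ge2$, Lemmas 6 and 7 give a second one. □

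## 5 Lower Bounds

In this section, the bias contains all constraints of the language. Call a constraint of $C_T$ *necessary* if some complete assignment violates it and no other. We use the argument behind the lower bound of Bessiere *et al.* [2020].

**Lemma 8.** *If $C_T$ has $m$ necessary constraints, convergence requires $m$ negative examples.*

*Proof.* For each negative example, mark one target constraint that rejects it. Deleting an unmarked necessary constraint gives a network that agrees with all answers and has more solutions. □

We first show that the product $tn$ in Theorems 2 and 3 cannot be improved in general. Horn clauses are closed under conjunction, which is a WNU.

**Theorem 4.** *Fix $k\ge3$. For all large $n$ and all $1\le t\le n^{k-2}$, there is a satisfiable network of Horn clauses of arity at most $k$ that has at most $t$ solutions and $\Omega(tn)$ necessary constraints. Every learner needs $\Omega(tn)$ queries to converge on it.*

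*Proof.* Let $r=\lfloor n/2\rfloor$ and $\beta_j=\sum_{i\le j}\binom ri$. Take the largest $j\le k-3$ with $\beta_j\le t$, and let $q=\min(r,\lfloor t/\beta_j\rfloor)$. We have $t=O(r\beta_j)$, so $q\beta_j=\Omega(t)$.

Use variables $y_1,\dots,y_r$ and $g_1,\dots,g_{q-1}$, and fix the others to false. Read $g_0$ as true and $g_q$ as false. Post the clauses $g_{\ell+1}\to g_\ell$ for $1\le \ell\le q-2$. For every set $Z$ of $j+1$ of the $y_i$ and every $0\le\ell<q$, post
$$\textstyle\bigwedge Z\wedge g_\ell\to g_{\ell+1}.$$

In a solution, the $g_\ell$ form one of $q$ monotone patterns and at most $j$ of the $y_i$ are true. So there are $q\beta_j\le t$ solutions. The assignment that makes exactly $Z\cup\{g_1,\dots,g_\ell\}$ true violates only the clause of $(Z,\ell)$. This gives $q\binom r{j+1}=\Omega(nq\beta_j)$ necessary constraints. □

We finally show that the hypothesis on the language is needed. A relation is *definable* from $\Gamma$ if it is a projection of the solution set of a network over $\Gamma$ and equality. Definable relations inherit the polymorphisms of $\Gamma$. So if $\Gamma$ has a WNU polymorphism, Theorem 2 applies to every finite language definable from $\Gamma$.

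**Theorem 5.** *Let $\Gamma$ contain the constants and have no WNU polymorphism. For every $h$, some finite language definable from $\Gamma$ has unsatisfiable networks on which convergence requires $\Omega(n^h)$ queries. If $\Gamma$ is Boolean or contains all unary relations, the same holds for networks with exactly one solution.*

*Proof.* There are disjoint nonempty $D_0,D_1\subseteq D$ such that every polymorphism of $\Gamma$ preserves $D_0\cup D_1$ and acts as a projection on the two blocks; see [Zhuk, 2024, Corollary 3]. Lift a Boolean relation by allowing any value of $D_0$ for 0 and any value of $D_1$ for 1. Every lifted relation is preserved by all polymorphisms, so it is definable [Geiger, 1968].

Take Boolean variables $y_{i,j}$ for $1\le i\le h$ and $0\le j\le q$, where $q=\lfloor n/h\rfloor-1$. Post $y_{i,0}=1$, $y_{i,q}=0$ and $y_{i,j}\to y_{i,j-1}$. There are $q^h$ solutions, determined by the position of the first 0 in each row. Each can be excluded, without affecting the others, by a clause on $2h$ variables. Post all these clauses, lift the network, and fix any remaining variables by constants. The result is unsatisfiable and has $q^h$ necessary constraints.

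If $\Gamma$ is Boolean or contains all unary relations, $D_0$ and $D_1$ can be chosen as singletons. Omitting one clause then leaves exactly one solution. Lemma 8 applies in both cases. □

## 6 Conclusion

For every fixed finite language with an idempotent WNU polymorphism, acquiring a network costs at most a polylogarithmic factor more queries than the length of its list of solutions, counted as at least $n$. In particular, a network with a unique solution is acquired with $O(n\log^2n)$ queries, whatever the fixed arity. The learner needs a solver and a cutting plane method, and the algebraic theory is used only in the analysis.

The result is theoretical. The constants are exponential in the domain size, and we have not implemented FEWACQ. It does not cover disequality on three or more values, which appears in the usual benchmarks. Theorem 5 rules out an extension to all the languages definable from a hard language with constants, but individual hard languages remain to be classified. We also leave open whether the factor $\log^2 n$ can be reduced.
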